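# Dynamic clustering on the line: nearly tight lower bounds for (min,+) circuits and linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes, Oshiro and Schabanel partition $n$ points moving on a line for $T$ steps into $k$ clusters, minimizing the sum of the diameters plus a cost for each change of cluster. For fixed $k$ and $T$, their exact algorithm takes time $O(n^{2kT+1})$. We determine how far this exponent can be lowered in two models: (min,+) circuits, which formalize pure dynamic programming, and linear formulations that record each point's number of changes. For all fixed $k\ge3$ and $T\ge6$, the best exponent in both models lies between $(k-1)(T-5)$ and $(k-1)T+1$. No complexity assumption is used. For unrestricted algorithms, we give a reduction from Clique with the same loss in the exponent. Finally, when $k$ is part of the input, the problem is NP-hard, and W[1]-hard in $k$, with only two snapshots.

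## 1 Introduction

When a network evolves, clustering each snapshot separately can produce groups that change erratically. Fernandes, Oshiro and Schabanel [10] proposed to charge for these changes. Their *dynamic $k$-clustering* problem adds, to the sum of the cluster diameters over $T$ snapshots, a fixed cost whenever a point changes cluster.

On the line, they solve the problem in time $O(n^{2kT+1})$ for fixed $k$ and $T$. They enumerate the two extreme points of every cluster at every time, and then route each point separately. They ask for faster algorithms. There is reason to hope for a much smaller exponent, since one snapshot is easy and the objective couples only consecutive snapshots. We show that this locality is deceptive: almost all the extreme points can be made to interact, however far apart they are in time.

Later work has treated related objectives, including facility location and sum-of-radii clustering in evolving metrics [7, 4], clustering with moving centers [5], and fixed partitions of points moving on a line [9]. We know of no published lower bound on the exponent of the problem of [10]. The closest bounds concern optimization over axis-parallel boxes [2, 6]. They do not apply directly, because here all points have the same positive weight and a point occupies only one position at each time.

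Bounds on exponents have usually been conditional. However, the weighted clique hypothesis used in [2] has been refuted [1], and refutations of the Exponential Time Hypothesis have been announced (see [12, Section 1]). We therefore prove unconditional bounds in two standard models, and state the results for general algorithms as reductions.

**Our results.** For $k\ge3$ and $T\ge6$, let
$$m=2(k-1)\left\lfloor \frac{T-4}{2}\right\rfloor .$$
Thus $m=(k-1)(T-4)$ for even $T$, and $m=(k-1)(T-5)$ for odd $T$.

- For fixed $k\ge3$, $T\ge6$ and $\varepsilon>0$, (min,+) circuits and extended formulations, as defined in Section 2.1, need size $n^{m-\varepsilon}$ in the worst case (Theorems 6 and 7). They may depend arbitrarily on the order of the points in every snapshot. Size $O(n^{(k-1)T+1})$ suffices (Fact 1), so the exponent is determined up to a factor $1+O(1/T)$.
- Any $O(n^\alpha)$-time algorithm for one such pair $(k,T)$ finds $h$-cliques in $N$-vertex graphs in time $N^{(\alpha/m)h+O(1)}$ for every fixed $h$. With three clusters, the problem is W[1]-hard in $T$ (Theorem 8).
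- With two snapshots, the problem is strongly NP-hard and W[1]-hard in $k$. For large fixed $k$, its (min,+) circuits need size $n^{\Omega(k)}$ (Theorem 10).

The main new ingredients are two constructions that make moving points simulate constraint systems (Lemmas 3 and 9). We combine them with the digit reversal of Backurs, Dikkala and Tzamos [2], the thin-set method of Gashkov and Sergeev [14], and the rectangle bound of Yannakakis [18].

## 2 The problem and two models

### 2.1 Definitions

A *dynamic setting* gives a position $p_i^t\in\mathbb R$ to each point $i\in[n]$ at each time $t\in[T]$. Points may coincide. A *dynamic $k$-clustering* $\mathcal C$ assigns each point to one of $k$ labelled clusters at each time. Its cost is the sum of the diameters of all clusters at all times, plus $c$ times the number of changes of cluster. Empty clusters have diameter zero. By scaling we take $c=1$.

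Fix orders $\pi=(\pi^1,\dots,\pi^T)$ that sort the snapshots. A setting sorted by $\pi$ is described by the vector $g\ge0$ of the lengths of the $(n-1)T$ *gaps* between consecutive points. Let $\chi(\mathcal C)$ list the number of clusters spanning each gap, followed by the number of changes of each point. The optimal cost is
$$\mathrm{OPT}_\pi(g)=\min_{\mathcal C}\ \langle (g,\mathbf 1),\chi(\mathcal C)\rangle .$$

A *(min,+) circuit for $\pi$* computes $\mathrm{OPT}_\pi(g)$ for all $g\ge0$ using binary $\min$ and $+$ gates. Its inputs are arbitrary affine functions of $g$ with integer coefficients. Its size is its number of gates, inputs included. This is the usual model of pure dynamic programming [15], with more generous inputs. All computation that depends only on $\pi$ is free.

The *clustering polyhedron* $Q_\pi$ is the convex hull of the vectors $\chi(\mathcal C)$ plus the nonnegative orthant. An *extended formulation* of a polyhedron $Q$ is a linear system whose solution set maps affinely onto $Q$. We write $\mathrm{xc}(Q)$ for the least number of inequalities in such a system. A formulation of $Q_\pi$ also solves the problem when points have individual switching costs.

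### 2.2 Examples

The algorithm of [10] is a (min,+) circuit. Once the extreme points are chosen, the cost is a sum of gap lengths plus a number determined by $\pi$.

A smaller circuit comes from the space partition of Overmars and Yap [16]. This is a direct use of their technique, and we include it only to measure the lower bounds against.

**Fact 1.** *For fixed $k\ge2$ and $T$, every $\pi$ has a (min,+) circuit and an extended formulation of size $O(n^{(k-1)T+1})$.*

*Proof.* Choose $k$ intervals of ranks covering $[n]$ at each time. Record the number of intervals over each gap, and the least number of changes of each point routed through these intervals. This vector dominates some $\chi(\mathcal C)$, and every $\chi(\mathcal C)$ dominates such a vector. So we may use these vectors instead.

At each time, guess an interval starting at rank $1$ and an interval ending at rank $n$. There remain $d=2(k-1)T$ endpoints. A point *splits* a range of values of an endpoint if the test "left endpoint $\le$ its rank", respectively "right endpoint $\ge$ its rank", is not constant on that range.

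Partition $[n]^d$ recursively, one coordinate at a time. Cut the next coordinate into ranges of at most $\lceil\sqrt n\rceil$ values. Cut further so that no range is split by a point that splits a previously selected range. Each range is split by at most $\sqrt n$ points. Hence each step creates $O(\sqrt n)$ ranges, and there are $O(n^{d/2})$ cells.

Within a cell, whether a point is covered and how often it changes depend on at most one endpoint. The vectors of the cell thus form a Minkowski sum of $kT$ sets, one per interval, each of size $O(n)$. This takes $O(n)$ gates or inequalities. Combine the cells by a minimum, or by Balas's formulation for a union of polytopes [3], and add the orthant. ∎

## 3 Lower bounds for the line

### 3.1 Simulating constraints on the line

A *box system* has variables with values in $\{0,\dots,M\}$ and constraints on pairs of distinct variables. The pairs allowed by a constraint are given as a disjoint union of *boxes*, that is, products of two integer intervals contained in $\{0,\dots,M-1\}$. The *size* $q$ of the system is $M$ plus the total number of boxes.

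Let $\Phi(z)$ be the number of constraints violated by an assignment $z$. We use the same letter for a variable and its value, and write $[E]$ for the indicator of a statement $E$. The function $\Phi$ is the number of constraints minus the sum of the indicators of all boxes. Since $[a\le x<a']=[x<a']-[x<a]$, it is a constant plus at most $4q$ *terms*
$$\pm[x<a]\,[y<b],\qquad 1\le a,b\le M. \tag{1}$$
We keep these terms as a list, without cancelling any.

Let $\hat z$ be the 0/1 vector with one block per variable, each block being the unit vector that indicates its value. A setting with orders $\pi$ and gaps $g$ *simulates* the system if, for all real vectors $u$ close to $0$, we have $g+Lu\ge0$ and
$$\mathrm{OPT}_\pi(g+Lu)=\kappa(u)+\min_z\big(2\Phi(z)+\langle u,\hat z\rangle\big). \tag{2}$$
Here $L$ is an integer matrix and $\kappa$ is an affine function with integer coefficients. In particular, the system is satisfiable exactly when $\mathrm{OPT}_\pi(g)=\kappa(0)$. Our constructions compute $\kappa$ along with the setting.

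We first show how to pin the clusters down. Suppose we are given closed intervals $J_l^t$, called *cores*, and some trajectories, called *probes*. A *cover* is a family of closed intervals $I_l^t\supseteq J_l^t$ whose union at each time contains all probes. Its cost is its total length plus, for each probe $p$, the least number of changes in a sequence $(l_t)$ with $p^t\in I_{l_t}^t$.

**Lemma 2.** *Let $\Lambda$ be an integer such that some cover costs at most $\Lambda$, and the cores of any two clusters are more than $\Lambda$ apart at some time. For every $l$, add at least $\Lambda+1$ copies of each of the trajectories $(\min J_l^t)_t$ and $(\max J_l^t)_t$, called anchors. Then optimal clusterings and optimal covers have the same cost. Up to relabelling, the convex hulls of the clusters of optimal clusterings are exactly the optimal covers, and these clusterings route every probe optimally.*

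*Proof.* A cover gives a clustering of no greater cost: route the probes optimally and keep each anchor in its own cluster.

An optimal clustering therefore costs at most $\Lambda$. So some copy of each of the $2k$ anchor trajectories never changes cluster. Such copies for different $l$ lie in different clusters, since otherwise some diameter exceeds $\Lambda$. There are only $k$ clusters, so the two copies for $l$ share a cluster, which we name $l$. The hulls of the clusters then form a cover of no greater cost. Both conversions thus preserve the cost at an optimum, which gives the remaining claims. ∎

**Lemma 3.** *Let $k\ge3$ and $T\ge6$. Consider a box system of size $q$ on variables $x_1,\dots,x_m,y_1,\dots,y_m$, in which every constraint joins some $x_i$ to some $y_j$.*

*(a) The system is simulated by a setting with $k$ clusters, $T$ snapshots and integer coordinates. The number of points, the coordinates and the construction time are at most $q\cdot\mathrm{poly}(k,T)$.*

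*(b) Let $\beta(z)$ be the vector of the indicators of all boxes at $z$. For this setting, a face of $Q_\pi$ maps affinely onto $\mathrm{conv}\{\beta(z): z\text{ minimizes }\Phi\}$.*

*Proof.* Add to the list (1) the two opposite terms $\pm[x_i<a][y_i<a]$ for all $i\in[m]$ and $a\in[M]$. This does not change $\Phi$. Each term will receive one or two probes. Let $\nu=O(mq)$ be their total number, and put $D=10\nu$ and $\Lambda=kTD$.

*Cores.* Let $\tau=\lfloor(T-4)/2\rfloor$. Strictly between times $1$ and $T$ come, in this order, $\tau$ *early* times, one *junction* time, one or two *rest* times, and $\tau$ *late* times. Clusters $1,\dots,k-1$ are *inner* and cluster $k$ is *outer*. The cores are as follows.

| time | inner cluster $l$ | outer cluster |
|---|---|---|
| $1$ and $T$ | $\{l(\Lambda+1)\}$ | $\{k(\Lambda+1)\}$ |
| junction | $[0,D]$ | $\{0\}$ |
| early, rest, late | $\{lD\}$ | $[0,kD]$ |

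*Variables.* There are $2(k-1)\tau=m$ triples consisting of an inner cluster, an early time and a side, left or right. Assign one to each $x_i$. Assign the late triples to the $y_i$ in the same way.

For each variable, place *marks* $1,\dots,M$ at its time, going outwards from its core on its side. The core counts as mark $0$. The spacings are chosen below. They will be positive, and will keep every mark within $4\nu$ of its core. The value of the variable will be the last mark reached by its inner cluster.

*Probes.* Take a term $\pm[x<a][y<b]$, where $x$ belongs to cluster $l$ and $y$ to cluster $l'$. Its probe moves as follows.

- Before the junction it sits at the core of $l$, except that it visits mark $a$ of $x$ at the time of $x$.
- At the junction it sits at $0$ if the sign is negative, and at $D$ if the sign is positive.
- At rest times it sits at the core of $l'$, with one exception. If the sign is positive and $l=l'$, it sits at the core of another inner cluster $l''$, which exists because $k\ge3$.
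- Afterwards it sits at the core of $l'$, except that it visits mark $b$ of $y$ at the time of $y$.

*Optimal covers.* The cores themselves form a cover. In it every probe changes at most four times, by following $l,k,l,k,l'$. This cover costs at most $(T-2)kD+4\nu\le\Lambda$, so Lemma 2 applies.

It also follows that no interval of an optimal cover exceeds its core by more than $4\nu$. Since $D=10\nu$, the only further occupied positions that an interval can reach are an inner cluster's own marks. An interval that ends at an unoccupied position can be shortened. So every optimal cover is described by an assignment $z$. Conversely, every assignment describes a cover.

Put $X=[x<a]$ and $Y=[y<b]$. In the cover described by $z$, the probe starts in $l$ and ends in $l'$. It must be in the outer cluster at the time of $x$ if $X=1$, and at the time of $y$ if $Y=1$. Its least number of changes, according to $(X,Y)$, is:

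| sign | clusters | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | formula |
|---|---|---|---|---|---|---|
| $-$ | $l\ne l'$ | 1 | 2 | 2 | 2 | $1+X+Y-XY$ |
| $-$ | $l=l'$ | 0 | 2 | 2 | 2 | $2X+2Y-2XY$ |
| $+$ | $l\ne l'$ | 1 | 2 | 2 | 4 | $1+X+Y+XY$ |
| $+$ | $l=l'$ | 2 | 3 | 2 | 4 | $2+X+XY$ |

We check the rows. For a negative sign, the route $l,k,l'$ is always available, and cluster $k$ can be avoided exactly when $X=Y=0$.

For a positive sign, cluster $k$ is forbidden at the junction. So $X=Y=1$ forces two separate visits to $k$, and four changes. In the third row a single visit costs two changes, by the route $l,k,l'$.

In the fourth row the probe must also leave $l$ at the rest times. If $X=0$, it follows $l,k,l$. If $(X,Y)=(1,0)$, it must enter $k$, leave $k$ by the junction, and enter $l$ after the rest times. The route $l,k,l'',l$ achieves these three changes.

*Spacings.* Use one probe for each term of the second kind and two probes for every other term. The total number of changes is then
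$$\text{constant}+2\Phi(z)+\sum_{x}\sum_{a=1}^M\lambda_x(a)\,[x<a],$$
where $x$ ranges over all $2m$ variables. The $\lambda_x(a)$ are integers with sum at most $4\nu$. They are positive, because every mark occurs in a negative term.

Let $\lambda_x(a)$ be the distance between marks $a-1$ and $a$ of $x$. The inner cluster pays this length exactly when $x\ge a$. Each $\lambda_x(a)$ is therefore paid once whatever $z$ is, and the cover costs a constant plus $2\Phi(z)$.

Now move mark $a$ of $x$ outwards by $u_x(a)-u_x(0)$, where $u_x$ is the block of $u$ for $x$. For small $u$, the orders and the description of optimal covers are unchanged. The cost of $z$ increases by $\langle u,\hat z\rangle-\sum_xu_x(0)$. This proves (2). The setting has $\nu+2k(\Lambda+1)$ points, which proves (a).

For (b), take the face of $Q_\pi$ that minimizes $\langle(g,\mathbf 1),\cdot\rangle$. It is the convex hull of the vectors of the optimal clusterings, plus the cone of the coordinates of zero-length gaps. By Lemma 2, these clusterings yield exactly the minimizers of $\Phi$.

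In each of them, the gap between marks $a-1$ and $a$ of $x$ is spanned by $2-[x<a]$ clusters. Each formula in the table has a nonzero coefficient on $XY$. So every product in (1), and hence $\beta(z)$, is a fixed affine function of these gap coordinates and of the probes' numbers of changes. This function ignores zero-length gaps, so it is the required map. ∎

To use the full range of each variable, we apply the digit reversal of [2]. A *clique* of an $h$-partite graph will mean a clique with one vertex in each class.

**Lemma 4.** *Let $h=mr$ with $r\ge1$, and let $G$ be an $h$-partite graph with $N$ vertices per class. There is a box system as in Lemma 3, of size $O(h^2N^{r+1})$, whose solutions correspond bijectively to the cliques of $G$. On solutions, the indicator that a given edge belongs to the clique is a sum of box indicators.*

*Proof.* Index the classes by $(i,s)\in[m]\times[r]$, identify each with $\{0,\dots,N-1\}$, and let $M=N^r$. The base-$N$ digits of $x_i$, most significant first, name the vertices chosen in classes $(i,1),\dots,(i,r)$. A constraint with $M$ singleton boxes requires $y_i$ to have the same digits in reverse order.

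For two distinct classes $(i,s)$ and $(j,s')$, named so that $s\le s'$, require digit $s$ of $x_i$ and digit $r+1-s'$ of $y_j$ to name adjacent vertices. Fixing the first $s$ digits of $x_i$ and the first $r+1-s'$ digits of $y_j$ defines a box on which both vertices are constant. There are $N^{s+r+1-s'}\le N^{r+1}$ such boxes. Keep those that correspond to edges. ∎

### 3.2 The exponent of circuits and linear programs

A set $F$ of assignments is *$K$-thin* if, for every split of the variables into two groups and every product $A\times B\subseteq F$ along that split, $\min(|A|,|B|)\le K$. The next lemma adapts the argument of [14] (see also [15]) to our inputs.

**Lemma 5.** *Suppose that a setting with orders $\pi$ simulates a box system whose solution set $F$ is $K$-thin, with $K\ge1$. Then every (min,+) circuit for $\pi$ has size at least $|F|/(2K^3)-2$.*

*Proof.* We may assume $|F|>K$. Substitute $g+Lu$ in the circuit and add $-\kappa(u)$, using two more gates. By (2), near $u=0$ the circuit computes $\min_{z\in F}\langle u,\hat z\rangle$.

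At each min gate whose arguments differ at $u=0$, keep only the smaller argument. Then delete the constant terms of the inputs. Near $0$, this subtracts from every gate its value at $0$, so the output is unchanged there. The new circuit is positively homogeneous, so it computes $\min_{z\in F}\langle u,\hat z\rangle$ for all $u$.

Associate with each gate $\gamma$ a set $A_\gamma$ of integer vectors. An input gets its coefficient vector, a min gate gets the union of its arguments' sets, and a $+$ gate gets their Minkowski sum. The output set has the same convex hull as $\hat F=\{\hat z:z\in F\}$. Since $\hat F$ consists of 0/1 vectors, the two sets are equal.

Suppose $A+B\subseteq\hat F$. On each block, $A$ or $B$ is constant. Indeed, on that block the identity
$$(a+b)+(a'+b')=(a+b')+(a'+b)$$
relates four unit vectors, which forces $a=a'$ or $b=b'$ there. So $A+B$ encodes a product of two sets of sizes $|A|$ and $|B|$, and $\min(|A|,|B|)\le K$.

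Put $B_\gamma=\{b:A_\gamma+b\subseteq\hat F\}$, and call $\gamma$ *large* if $|A_\gamma|>K$. A large gate has $|B_\gamma|\le K$. The output is large and the inputs are not. Given $f\in\hat F$, walk down from the output through large gates, keeping $f\in A_\gamma+B_\gamma$.

- At a min gate, $f\in A_{\gamma'}+B_\gamma$ for some argument $\gamma'$, and $B_\gamma\subseteq B_{\gamma'}$. Move to $\gamma'$ if it is large. At most $2K^2$ vectors stop here.
- At a $+$ gate, the invariant holds for both arguments. Move to a large one if possible. At most $K^3$ vectors stop here.

Every $f$ stops somewhere, so there are at least $|F|/(2K^3)$ gates. ∎

**Theorem 6.** *Fix $k\ge3$, $T\ge6$ and $\varepsilon>0$. For every large enough $n$, there are orders $\pi$ on $n$ points for which every (min,+) circuit has size at least $n^{m-\varepsilon}$.*

*Proof.* Fix $r$ with $mr/(r+1)>m-\varepsilon$, and let $h=mr$ and $s=\lceil3\log_2N\rceil$. Take a random $h$-partite graph with $N$ vertices per class and edge probability $1/2$. Its expected number of cliques is $2^{-\binom h2}N^h$, and it never has more than $N^h$. The probability that two classes span a complete bipartite subgraph $K_{s,s}$ is at most $h^2N^{2s}2^{-s^2}=o(1)$. So some graph $G$ has $\Omega(N^h)$ cliques and no such $K_{s,s}$.

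Let $F$ be the solution set given by Lemma 4 for $G$. We claim that $F$ is $s^h$-thin. Suppose $A\times B\subseteq F$ with $|A|,|B|>s^h$. The members of $A$ then name more than $s$ vertices of some class, and so do the members of $B$. These two classes differ, since a class named by both groups is constant on $A\times B$. Every pair of these vertices lies in a clique, which gives a $K_{s,s}$. This proves the claim.

Lemmas 3 and 5 now give a setting with $O(N^{r+1})$ points that requires $\Omega(N^{mr}/\log^{3h}N)$ gates. Choose $N=\Theta(n^{1/(r+1)})$, and add anchors to reach exactly $n$ points. ∎

For linear programs we use the unique-disjointness inequalities familiar from [11], with a sunflower argument in the spirit of Razborov [17]. We need two classical results.

- *Rectangle bound* [18]. Take a polytope $R$ and any family of affine functions that are nonnegative on $R$. The pairs (vertex, function) with positive value can be covered by $\mathrm{xc}(R)+1$ product sets that contain only such pairs.
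- *Sunflower lemma* [8]. Among more than $h!\,p^h$ sets of size $h$, there are $p$ sets whose pairwise intersections all equal the same set, called the kernel. Their parts outside the kernel are called petals.

**Theorem 7.** *Fix $k\ge3$, $T\ge6$ and $\varepsilon>0$. For every large enough $n$, there are orders $\pi$ on $n$ points with $\mathrm{xc}(Q_\pi)\ge n^{m-\varepsilon}$.*

*Proof.* Choose $r$, $h$ and $N$ as in Theorem 6, and apply Lemmas 4 and 3(b) to the complete $h$-partite graph. A face of $Q_\pi$ maps affinely onto the convex hull $R$ of the edge-incidence vectors of the $N^h$ cliques. Thus $\mathrm{xc}(Q_\pi)\ge\mathrm{xc}(R)$, and it suffices to prove $\mathrm{xc}(R)=\Omega(N^h/\log^hN)$.

View a clique $V$ as a set of $h$ vertices. For any vertex set $S$, the nonnegative quantity $(|V\setminus S|-1)^2$ is an affine function of the edge-incidence vector of $V$. By the rectangle bound, $\mathrm{xc}(R)+1$ products $A\times B$ cover all pairs $(V,S)$ with $V\subseteq S$ and contain no pair with $|V\setminus S|=1$.

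Choose $S$ uniformly at random, and give $A\times B$ the weight
$$\sum_{V\in A}\Pr(S\in B\text{ and }V\subseteq S).$$
The weights sum to at least $2^{-h}N^h$.

Let $p=\lceil2^hh\ln N\rceil$, and suppose that $V$ belongs to a sunflower of $p$ members of $A$. If $V\subseteq S$, then $S$ contains the kernel. If also $S\in B$, then no petal has exactly one vertex outside $S$. The petals are disjoint and nonempty, and each has exactly one vertex outside $S$ with probability at least $2^{-h}$. So $V$ contributes at most $(1-2^{-h})^p\le N^{-h}$ to the weight.

At most $h!\,p^h$ members of $A$ belong to no such sunflower. Each product therefore has weight at most $1+h!\,p^h=O(\log^hN)$, and the bound follows. ∎

The same construction also applies to arbitrary algorithms.

**Theorem 8.** *Fix $k\ge3$ and $T\ge6$. Suppose that dynamic $k$-clustering on the line with $T$ snapshots and integer coordinates of size $O(n)$ can be solved in time $O(n^\alpha)$, with $\alpha\ge1$. Then, for every fixed $h$, an $h$-clique in an $N$-vertex graph can be detected in time $O(N^{\alpha(\lceil h/m\rceil+1)})$. Moreover, for $k=3$ the problem is W[1]-hard with parameter $T$.*

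*Proof.* Take $h$ copies of the vertex set as classes, joining copies of adjacent vertices. Pad to $mr$ classes, where $r=\lceil h/m\rceil$, with classes adjacent to everything. Lemmas 4 and 3 produce a setting with $O(N^{r+1})$ points whose optimum is $\kappa(0)$ exactly when a clique exists. For the last claim, take $k=3$, $r=1$ and $T=2\lceil h/4\rceil+4$. ∎

### 3.3 Two snapshots are already hard

With one snapshot, it suffices to cut the $k-1$ longest gaps. With two snapshots there is no room for a junction, so we need another source of terms of both signs. It comes from the requirement that all points be covered: whatever one cluster gives up, its neighbour must take.

**Lemma 9.** *There is a constant $C_0$ with the following property. A box system of size $q$, with $w$ variables and constraints in total, is simulated with $T=2$ and any number $k\ge C_0w$ of clusters. The number of points, the integer coordinates and the construction time are polynomial in $q$ and $k$.*

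*Proof.* We build a graph whose vertices are the clusters and whose edges are coloured by the times $1$ and $2$.

*The graph.* For each variable, take a path with at least two edges, coloured alternately. Call its vertices alternately *positive* and *negative*. For each constraint on $(x,y)$, add two vertices $C^-$ and $C^+$. Join each of them in colour 1 to a negative vertex of the path of $x$. In colour 2, join $C^-$ to a negative vertex and $C^+$ to a positive vertex of the path of $y$.

Choose all these attachment vertices to be internal, distinct and pairwise non-adjacent. This needs $O(w)$ vertices. Add isolated vertices to reach $k$. Each monochromatic component is a path with at most two edges, and the graph has no cycle of length at most four. So no two vertices share a component in both colours.

*Covers.* All cores are single points. At time $t$, lay out each component of colour $t$ along the line in path order. Put $M$ marks between the two cores of each edge, which creates $M+1$ gaps. Every mark will be occupied by a probe, and each of these gaps will be longer than the number $\nu$ of probes.

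Let $\Lambda$ be the total length of all edges plus $\nu+1$, and put the components at distance $\Lambda+1$ from each other. Then Lemma 2 applies, and no interval of an optimal cover leaves its component.

In an optimal cover, intervals end at marks or cores. Each edge has at most one uncovered gap, since a mark between two uncovered gaps would be joined to no core. Suppose some edge is covered entirely. Choose a gap in every such edge, and let each cluster extend just up to the chosen or uncovered gaps next to its core. This saves more than $\nu$ in length, while the new cover has at most $\nu$ changes. So each edge of an optimal cover has exactly one uncovered gap.

Let $\rho(C,e)$ be the number of marks of edge $e$ covered by its end $C$. The values at the two ends of $e$ add up to $M$. Let $e$ and $e'$ be edges of different colours that meet at $C$. Consider a probe visiting the $a$-th mark of $e$ and the $b$-th mark of $e'$, both counted from $C$. It costs
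$$1-[\rho(C,e)\ge a]\,[\rho(C,e')\ge b]. \tag{3}$$

*Probes.* Call a function *unary* if it is a sum of functions that each depend on the uncovered gap of one edge. Let $W=8q+1$. To *tie* $e$ and $e'$ at $C$, add $2W$ probes (3) with $a=b$, for each $a\in[M]$. Together they cost $W|\rho(C,e)-\rho(C,e')|$ plus a unary function.

Tie consecutive edges of each variable's path. At each attachment vertex, tie the attached edge to the path edge of the other colour. All marks are now occupied. The choices of uncovered gaps that give equality in all ties correspond bijectively to the assignments. In such a choice, $\rho$ equals $x$ at the positive vertices of the path of $x$, and $M-x$ at its negative vertices. The two values at $C^-$ are then $(x,y)$, and those at $C^+$ are $(x,M-y)$.

For each negative term $-[x<a][y<b]$ of a constraint, add two probes (3) at its vertex $C^-$, with thresholds $(a,b)$. For each positive term, add two probes at $C^+$, with thresholds $(a,M-b+1)$. Up to a unary function, these cost twice the term, with $x$ and $y$ read at that vertex. The doubled terms vary by at most $8q<W$ in total.

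*Spacings.* Write the sum of all the unary functions above as $\sum_e\varphi_e(j_e)$, where $j_e$ is the uncovered gap of $e$. The $\varphi_e$ take polynomially bounded integer values. Give gap $j$ of $e$ the length $H+\varphi_e(j)$, where $H=\nu+2+\max_{e,j}|\varphi_e(j)|$.

The length of the cover now cancels the unary functions up to a constant. By the choice of $W$, an optimum has equality in all ties. Under these equalities the cost is a constant plus $2\Phi(z)$.

Finally, fix one edge of the path of each variable $x$, and shorten its gap that represents the value $a$ by $u_x(a)$. This changes the cost of $z$ by $\langle u,\hat z\rangle-\sum_{x,a}u_x(a)$, which gives (2) for small $u$. ∎

**Theorem 10.** *With $T=2$ and $k$ part of the input, dynamic $k$-clustering on the line is strongly NP-hard, and W[1]-hard with parameter $k$. Moreover, there are constants $\delta>0$ and $k_0$ such that, for fixed $k\ge k_0$ and $T\ge2$ and every large enough $n$, some orders on $n$ points require (min,+) circuits of size $n^{\delta k}$.*

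*Proof.* Finding an $h$-clique is a box system with $h$ variables and $\binom h2$ constraints made of singleton boxes. Lemma 9 turns it into a setting with $k=O(h^2)$, in polynomial time and with polynomially bounded coordinates. This proves both hardness claims.

For the circuit bound, fix $\Delta=500$. For every large $v$, there is a $\Delta$-regular graph on $v$ vertices whose nontrivial eigenvalues have absolute value at most $\Delta/10$ [13]. Let $E$ be its edge set. By the expander mixing lemma, any set of at most $v/2$ vertices spans at most
$$\tfrac12\left(\tfrac{\Delta v}{4}+\tfrac{\Delta v}{20}\right)=0.3\,|E|$$
edges.

Give each vertex a variable that lists a value in $[N]$ for each incident edge, so that $M=N^\Delta$. Constrain the two ends of each edge to agree on its value. This system has $N^{|E|}$ solutions. In a nonempty product $A\times B$ of solutions, every edge between the two groups has a fixed value. The smaller group therefore has at most $N^{0.3|E|}$ assignments, so the solution set is $N^{0.3|E|}$-thin.

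Choose $v=\Theta(k)$ so that Lemma 9 applies. For fixed $k$, the setting has $O(N^{C_1})$ points, where $C_1$ is an absolute constant. By Lemma 5, it requires $N^{0.1|E|}/2-2$ gates. After padding with anchors, this is $n^{\Omega(k)}$. For $T>2$, append snapshots in which all points coincide. ∎

## 4 Conclusion

The enumeration of [10] spends a factor $n$ on each extreme point. For (min,+) circuits and extended formulations, with $k\ge3$ and long horizons, the right price is essentially $\sqrt n$ for each of the $2(k-1)T$ extreme points that are not forced. An additive gap of $O(k)$ remains in the exponent, and it matters when $T$ is small. For $T=2$ we know that the circuit exponent is $\Theta(k)$, but we do not know its leading constant.

The unconditional bounds do not cover algebraic algorithms. Such algorithms may well have an exponent below $m$, but by Theorem 8 any proportional saving carries over to the detection of large cliques. All our bounds concern exact solutions and leave room for fast approximation.
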